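\documentclass{llncs}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{fullpage}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Bi}{\operatorname{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\scE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\proofend}{\hspace*{\fill}\mbox{$\Box$}\medskip}

\title{Bias removal in traceroute sampling:\\
the degree distribution from a single monitor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Traceroute sampling distorts the degree distribution of a network. Flaxman and Vera proposed a correction that uses two monitors, and stated that its error on $G_{n,p}$ is $O(1/d)$ when $d=np\gg\log n$. This paper gives an estimator that uses one monitor and applies to random graphs with an unknown degree sequence. In the configuration model its error is $O(\nu/\sqrt n)$, where $\nu$ is the size-biased mean degree. On uniformly random simple graphs of maximum degree $\Delta$ its error is $O(\Delta/\sqrt n)$, and we show that this is best possible. For the degree cdf of $G_{n,p}$ we determine the optimal error to be $\Theta(\sqrt{d/n})$. This is smaller than $1/d$ when $d\ll n^{1/3}$, and shows that $O(1/d)$ is unattainable when $d\gg n^{1/3}$.
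\end{abstract}

\section{Introduction}

Nobody has a list of the links of the internet. Maps of it are drawn from routes: a monitor sends packets to many targets, and the paths they follow are merged. With one monitor and shortest-path routing, the map is a breadth-first-search tree.

The degrees in this tree are a poor guide to the degrees in the network. Lakhina, Byers, Crovella, and Xie found that a sample can show a power law when the network has none \cite{LBCX}. Clauset and Moore explained the effect for $G_{n,p}$ \cite{CM}. Achlioptas, Clauset, Kempe, and Moore computed the degree distribution of the tree in a random graph with given degrees, and named as a further goal the recovery of the true distribution from the sample \cite{ACKM}.

Flaxman and Vera took a step towards this goal by treating two monitors as the two phases of a capture-recapture experiment \cite{FV}. Their main theorem, given with a proof sketch, concerns $G_{n,p}$ with $d=np\gg\log n$ and every vertex a target. It states that their estimate of the fraction of vertices of degree at most $k$ has error $O(1/d)$ with high probability.

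That guarantee leaves out sparse graphs and heavy-tailed degrees, which are the cases relevant to the internet. It also leaves open how accurate an estimate can be, and whether the second monitor is needed.

\subsection{Our contribution}

There are three main results.
\begin{enumerate}
\item We construct an estimator that recovers the degree distribution from one tree (Theorem~\ref{thm:main}). Its error is $O(n^{-1/2})$ whenever the degrees have bounded second moment. It is polynomially small for every degree sequence in the class of \cite{ACKM}, which includes power laws with exponent between $2$ and $3$.
\item When all degrees have order $d$, the error is $O(d/\sqrt n)$ for the fraction of vertices with degree in any given set. We prove a matching lower bound for $\log n\ll d\le\sqrt n$ (Theorem~\ref{thm:lower}).
\item For the degree cdf of $G_{n,p}$, a variant of the estimator has error $O(\sqrt{d/n})$, and no bounded number of monitors can do better (Theorem~\ref{thm:gnp}). So the bound of \cite{FV} is improved for $d\ll n^{1/3}$, and cannot hold as stated for $d\gg n^{1/3}$.
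\end{enumerate}
The estimator is given the number of vertices and an upper bound on the size-biased mean degree. It also uses the order in which the search breaks ties between shortest paths. When ties are broken in an unknown or adversarial way, we prove a weaker bound, which is $O(n^{-1/3})$ for bounded degrees (Theorem~\ref{thm:ties}).

\subsection{Related work}

Most rigorous work since \cite{FV} describes the sample in terms of the network. Cohen, Gonen, and Wool bound the bias for power-law graphs \cite{CGW}. Bhamidi, Goodman, van der Hofstad, and Komj\'athy find the limiting degree distribution of shortest-path trees under random edge weights, and show in several regimes that the power-law exponent is preserved \cite{BGHK}. We know of no earlier error bound for recovering a general degree distribution from a breadth-first-search tree.

The closest estimator is that of Kurant, Markopoulou, and Thiran \cite{KMT}. They observe that breadth-first search visits vertices in size-biased order, and they undo this with iteratively calibrated weights. Their crawler sees the true degree of every vertex it visits, which traceroute does not. Correcting for missing edges by inverting a known sampling design goes back to Frank \cite{Frank}, and Zhang, Kolaczyk, and Spencer study the instability of this inversion \cite{ZKS}. In our problem the design is unknown, because it depends on the distribution being estimated.

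We use both of these ideas, together with Raj's estimator for sampling without replacement \cite{Raj} and McKay's switching method \cite{McKay}. The continuous-time view of the search is from \cite{ACKM}, and our formula for the probability that an edge is visible is a variant of theirs.

\subsection{Outline of what follows}

Section~\ref{sec:est} defines the model and the estimator, and Section~\ref{sec:proof} bounds its error. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:special} treats $G_{n,p}$, power-law graphs, and arbitrary tie-breaking. Section~\ref{sec:end} lists what remains open.

\section{Estimation Technique}\label{sec:est}

Fix positive degrees $d_v$ for $n$ vertices, and let
\[
M=\sum_v d_v,\qquad d=\frac Mn,\qquad \nu=\frac1M\sum_v d_v^2,\qquad \Delta=\max_v d_v,
\]
so that $d\le\nu\le\Delta$. Give each vertex $v$ a list of $d_v$ half-edges. In the \emph{configuration model}, $G$ is formed by pairing the half-edges uniformly at random. In the \emph{simple model}, the pairing is conditioned to have no loops or multiple edges, so $G$ is uniform among graphs with these degrees. For a function $f$ with values in $[0,1]$, we want to estimate
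\[
a(f)=\frac1n\sum_v f(d_v).
\]
The indicator of $\{1,\dots,k\}$ gives the cdf $d_{\le k}$.

The monitor $s$ is a uniformly random vertex, and the sample is the tree $T$ built by the search of \cite{ACKM}. A queue initially holds the half-edges of $s$. Each \emph{step} removes the head of the queue and reveals its partner. If the partner belongs to a new vertex, the step is a \emph{discovery}: the edge joins $T$, and the other half-edges of that vertex join the back of the queue. Otherwise the partner leaves the queue, and nothing is recorded.

Let $v_0=s,v_1,v_2,\dots$ be the vertices in order of discovery, and let $D_j=d_{v_j}$. We observe the number $X_j$ of children of $v_j$ in $T$, and hence $S_j=X_0+\dots+X_{j-1}$. We do not observe $D_j$. In the simple model, the same process arises if vertices have random addresses and each packet takes the lexicographically first shortest path. The order of discovery can then be read from the routes.

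Two effects separate $X_j+1$ from a typical degree. The first is that $v_j$ is chosen with probability roughly $d_v/(Mu_j)$ of being a given new vertex $v$, where $u_j$ is the fraction of half-edges at undiscovered vertices. The second is that each of its $D_j-1$ onward edges is seen only with some probability $q_j$. For a function $h$, define
\begin{equation}\label{eq:tilde}
\tilde h(x,q)=\sum_{l=0}^x\binom xl q^{-l}(1-1/q)^{x-l}\,h(l+1).
\end{equation}
If $X\sim\Bi(k-1,q)$ then $\E\tilde h(X,q)=h(k)$, so this transform undoes the second effect when $q_j$ is known.

To describe $u_j$ and $q_j$, let $D$ be the degree at a uniformly random half-edge, so that $\E D=\nu$ and $\E[1/D]=1/d$. Put
\[
\iota(k)=1/k,\qquad b_\theta(k)=1-(1-\theta)^{k-1},\qquad w_\theta(k)=k\,b_\theta(k),\qquad \psi(\theta)=\E b_\theta(D).
\]
The analysis will show that the appropriate values are
\begin{equation}\label{eq:uq}
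\bar u_j=(1-\theta_j)\bigl(1-\psi(\theta_j)\bigr),\qquad
\bar q_j=\frac{1-\psi(\theta_{S_j})}{1-\theta_j},\qquad\text{where }
\int_0^{\theta_i}(1-\psi)=\frac{i}{nd}
\end{equation}
and $\theta_i$ is the least nonnegative solution. These values depend on the unknown $d$ and $\psi$, so the estimator finds them by iteration. It takes an integer parameter $\Lambda$, and uses $\gamma=1/100$ and a small absolute constant $\eta>0$.

\begin{enumerate}
\item Let $m$ be the least power of $2$ with $\sum_{j=1}^m 1/(X_j+1)\ge\eta n/\Lambda^2$. From now on $j$ ranges over $1,\dots,m$, and $I_j=[1-\gamma j/m,\,1]$.
\item Start from $u_j=q_j=1$, and repeat the following $\lceil\log_2n\rceil+1$ times. Compute
\begin{equation}\label{eq:iter}
\hat d=\frac{1-(m-1)/(2n)}{\frac1m\sum_j u_j\,\tilde\iota(X_j,q_j)},\qquad
\hat\psi(\theta)=\frac1m\sum_j\Bigl(u_j\,\tilde b_\theta(X_j,q_j)+\frac{m-j}{n\hat d}\,\tilde w_\theta(X_j,q_j)\Bigr).
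\end{equation}
Obtain new $u_j,q_j$ from \eqref{eq:uq} with $\hat d,\hat\psi$ in place of $d,\psi$, and move each to the nearest point of $I_j$.
\item Let $\lambda_j(k)=e^{-jk/m}/\sum_{l=1}^m e^{-lk/m}$ and $\mu_j=\sum_{l>j}\lambda_l$. Output
\begin{equation}\label{eq:final}
\hat a(f)=\sum_j\tilde g_j(X_j,q_j),\qquad\text{where }
g_j(k)=f(k)\,\1[k\le m]\Bigl(\frac{\hat d\,u_j\lambda_j(k)}{k}+\frac{\mu_j(k)}{n}\Bigr),
\end{equation}
moved to the nearest point of $[0,1]$. If any operation is undefined, output $0$.
\end{enumerate}

\emph{Discussion:} The transform \eqref{eq:tilde} can magnify noise by a factor exponential in $k(1-q)$. The weights $\lambda_j$ prevent this. They count a vertex of degree $k$ mainly when $j=O(m/k)$, and there $k(1-q_j)$ is bounded. Step 2 can use all $m$ vertices because the functions it transforms are smooth.

\section{Theoretical analysis}\label{sec:proof}

Let $\kappa=1/M$ in the configuration model and $\kappa=\Delta^2/M$ in the simple model. Write $|T|$ for the number of vertices of $T$.

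\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is a constant $K$ with the following property. In either model, for every degree sequence, every $\Lambda\ge100\nu/\eps$, and every $f$ with values in $[0,1]$,
\[
\Pr\Bigl[\,|T|>n/\Lambda\ \text{ and }\ |\hat a(f)-a(f)|>K\zeta\,\Bigr]\le\eps,
\qquad\text{where }\zeta=\frac{\Lambda}{\sqrt n}+\kappa d .
\]
\end{theorem}

The condition on $|T|$ excludes only a monitor that lies in a small component. With $\Lambda$ of order $\nu$, the error is $O(\nu/\sqrt n)$ in the configuration model and $O(\nu/\sqrt n+\Delta^2/n)$ in the simple model. As the error never exceeds $1$, it is $O(\Delta/\sqrt n)$ in both, and for this bound $\Lambda$ may have order $\Delta$.

In the proof, $C$ and $O(\cdot)$ denote absolute constants that do not depend on $\eta$, while $\lesssim$ hides a constant that may depend on $\eta$ and $\eps$. By increasing $K$, we may assume that $\zeta$ is small in terms of $\eta$ and $\eps$. Put $\delta=\zeta/d$ and $m^*=\eta M/\Lambda^2\ge\eta/\zeta^2$. Until the last paragraph of the proof, $m$ is a fixed integer in $[m^*/8,8m^*]$. Then $m\le n/\Lambda$, and
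\begin{equation}\label{eq:sizes}
\max\{\sqrt{\Lambda/M},\ \kappa,\ 1/n,\ \Lambda^2/M\}\le\delta,\qquad \sqrt{d/m}\lesssim\zeta .
\end{equation}
Since $0\le\psi'\le\nu$, for $i\le\Lambda m$ we have $\theta_i\le2i/M\le16\eta/\Lambda$ and $\theta_i-\theta_{i-1}\le2/M$. In particular $\bar u_j\in I_j$. We replace $\bar q_j$ by the nearest point of $I_j$.

\subsection{The search}

The first lemma is a standard switching estimate. It lets us treat the two models together.

\begin{lemma}\label{lem:switch}
Let $\kappa$ be small. Condition on at most $M/4$ pairs, leaving $R$ half-edges unpaired. Two unpaired half-edges $e_1,e_2$ are partners with probability $(1+O(\kappa))/R$, except that in the simple model the probability is $0$ if their vertices are equal or already joined.
\end{lemma}

\emph{Proof:}
Only the simple model needs an argument. Take a completion containing $e_1e_2$, choose an ordered pair $e_3e_4$ of it that was not conditioned on, and switch to $e_1e_3,\,e_2e_4$. The result is simple if the vertex of $e_3$ is outside the closed neighborhood of the vertex of $e_1$, and likewise for $e_4$ and $e_2$. This leaves at least $R-4\Delta^2$ choices, and the result determines the original. So the probability is at most $1/(R-4\Delta^2)$.

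Conversely, let $e_3,e_4$ be the partners of $e_1,e_2$ in a random completion. The reverse switch works unless the vertices of $e_1,e_2$ are adjacent, or those of $e_3,e_4$ are equal or adjacent. By the upper bound, the first event has probability $O(\kappa)$. For the second, reveal $e_3$ and all pairs at its vertex. Outside the first event, this pairs $e_2$ with probability $O(\Delta/M)$. If it does not, $e_4$ must be one of $O(\Delta^2)$ known half-edges, which has probability $O(\kappa)$. Each completion containing $e_1e_2$ is reached at most $R$ times, and the lower bound follows.
\proofend

Say that the search \emph{overflows} when it discovers a vertex $v_l$ with $D_0+\dots+D_l>\Lambda\max(l,1)$. Stop it when it overflows, or when no half-edge of $v_0,\dots,v_m$ is in the queue. Before the stop, if the head belongs to one of $v_0,\dots,v_j$, then
\begin{equation}\label{eq:small}
\text{fewer than $\Lambda j$ steps have been made, and the discovered degrees sum to at most $\Lambda^2j\le8\eta M$.}
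\end{equation}
So Lemma~\ref{lem:switch} applies at every step. Let $U$ be the current total degree of the undiscovered vertices. Given the past, and given that the next step is a discovery, it finds a particular new vertex $v$ with probability
\begin{equation}\label{eq:next}
(1+O(\kappa))\,d_v/U\le3d_v/M .
\end{equation}

\begin{lemma}\label{lem:search}
Let $t_i=\sqrt{1-2i/M}$. The search overflows with probability at most $8\nu/\Lambda$. With probability at least $1-\eps/100$, the following holds throughout the stopped search. If $N$ discoveries have been made in $i$ steps, then
\[
|t_i-(1-\theta_N)|\lesssim\delta/\Lambda,\qquad |U/M-\bar u_N|\lesssim\delta .
\]
\end{lemma}

\emph{Proof:}
By \eqref{eq:next}, $D_1,D_2,\dots$ are dominated by i.i.d.\ variables of mean at most $3\nu$. The running averages of these form a reverse martingale, so they ever exceed $\Lambda/2$ with probability at most $6\nu/\Lambda$. Also $\Pr[D_0>\Lambda/2]\le2d/\Lambda$. This proves the first claim.

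Run the search in continuous time, with each outcome of step $i+1$ occurring at $M-2i$ times its probability. Step $i$ ends at a time $\tau_i$ that is a sum of independent exponentials, with $\E\tau_i=-\log t_i+O(1/M)$. By Kolmogorov's inequality, with probability at least $1-\eps/200$,
\[
\max_{i\le\Lambda m}|\tau_i+\log t_i|\lesssim\sqrt{\Lambda m}/M\le\delta/\Lambda .
\]
An undiscovered vertex $v$ is found at rate $(1+O(\kappa))d_v$. We may therefore take independent exponentials $\omega_v$ of rate $d_v$, and discover $v$ when its integrated rate reaches $d_v\omega_v$. Since $\kappa\tau_i\le\delta/\Lambda$, the set discovered after $i$ steps lies, apart from $s$, between two sets $\{v:\omega_v\le x\}$ with $|x+\log t_i|\lesssim\delta/\Lambda$ and $x\le1/\Lambda$.

For any weights $c_v$, symmetrization and Doob's inequality give
\[
\E\sup_{x\le1/\Lambda}\Bigl|\sum_vc_v\bigl(\1[\omega_v\le x]-\Pr[\omega_v\le x]\bigr)\Bigr|
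\le4\Bigl(\sum_vc_v^2\Pr[\omega_v\le1/\Lambda]\Bigr)^{1/2}.
\]
The right side is at most $4\sqrt{M/\Lambda}\le4\delta M/\Lambda$ for $c_v=1$, and at most $4\sqrt{\nu M}\le4\delta M$ for $c_v=d_v$. The same bounds cover the contribution of $s$. The two means are $M$-Lipschitz and $\nu M$-Lipschitz in $x$. So, outside another event of probability $\eps/200$,
\[
\Bigl|\frac NM-\int_0^{1-t_i}(1-\psi)\Bigr|\lesssim\frac\delta\Lambda,\qquad
\Bigl|\frac UM-t_i\bigl(1-\psi(1-t_i)\bigr)\Bigr|\lesssim\delta .
\]
The lemma follows, because $1-\psi\ge1/2$ on $[0,16\eta/\Lambda]$ and $\psi'\le\Lambda$.
\proofend

Let $\scE$ be the event that $|T|>n/\Lambda$, there is no overflow, and the estimates of Lemma~\ref{lem:search} hold. On $\scE$, the stopped search pairs every half-edge of $v_0,\dots,v_m$, and $j\le S_j\le\Lambda j$. Write $\|Z\|=\E[|Z|\1_\scE]$. Inside an expectation, a term involving $D_j$ is taken to be $0$ if the stopped search does not discover $v_j$. By \eqref{eq:next}, $\E F(D_j)\le3\E F(D)$ for every $F\ge0$.

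\subsection{Correcting the two biases}

\begin{lemma}\label{lem:raj}
Let $F\ge0$, let $\lambda_1,\dots,\lambda_m$ be any nonnegative functions with sum $1$, and let $\mu_j=\sum_{l>j}\lambda_l$. Put $\Sigma=\sum_vF(d_v)$ and $h_j(k)=F(k)\bigl(M\bar u_j\lambda_j(k)/k+\mu_j(k)\bigr)$. Then
\[
\Bigl\|\sum_jh_j(D_j)-\Sigma\Bigr\|\lesssim
\Bigl(M\sum_v\frac{F(d_v)^2}{d_v}\max_j\lambda_j(d_v)\Bigr)^{1/2}+\delta\Sigma .
\]
\end{lemma}

\emph{Proof:}
Let $V_j$ be the set of vertices other than $v_0,\dots,v_{j-1}$, and let $U_j$ be its total degree. On $\scE$ we have $|U_j-M\bar u_j|\lesssim\delta M$, so by \eqref{eq:next} replacing $M\bar u_j$ by $U_j$ costs $\lesssim\delta\Sigma$. Removing $s$ from $\Sigma$ costs $\Sigma/n$. After these changes, the difference is exactly
\[
\sum_j\Bigl(\frac{U_jF(D_j)\lambda_j(D_j)}{D_j}-\sum_{v\in V_j}F(d_v)\lambda_j(d_v)\Bigr).
\]
By \eqref{eq:next}, the conditional means of these terms have total absolute value $O(\kappa\Sigma)$. The $j$th conditional variance is at most $3M\sum_vF(d_v)^2\lambda_j(d_v)^2/d_v$. The centered terms are martingale differences, so their variances add.
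\proofend

The missing edges are harder to handle, because they are dependent. We will give each half-edge a weight that is a martingale, and insert the weights into the polynomial
\[
\Phi_h(Y)=\sum_{B\subseteq\{1,\dots,k-1\}}h(1+|B|)\prod_{e\in B}Y_e\prod_{e\notin B}(1-Y_e),\qquad Y\in\mathbb R^{k-1}.
\]
It satisfies $\Phi_h(1,\dots,1)=h(k)$. It equals $\tilde h(x,q)$ when $x$ entries are $1/q$ and the others are $0$. Call $Y$ \emph{$j$-admissible} if each entry is $0$ or has its reciprocal in $I_j$, apart from at most two entries in $[0,2]$. Let $r=r(Y)$ be the number of nonzero entries.

\begin{lemma}\label{lem:thin}
Let $h_j$ and $A_j$ be fixed functions, and let $y_j\in[0,1]$. Suppose that at every $j$-admissible $Y\in\mathbb R^{k-1}$, the first and second partial derivatives of $\Phi_{h_j}$ are at most $A_j(k)e^{-y_jr}$ in absolute value. Then
\[
\Bigl\|\sum_j\bigl(\tilde h_j(X_j,\bar q_j)-h_j(D_j)\bigr)\Bigr\|\lesssim
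\Bigl(\E\sum_j\frac{jD_j}{m}A_j(D_j)^2e^{-y_jD_j}\Bigr)^{1/2}
+\E\sum_j\Bigl(\delta D_j+\frac{\Lambda D_j^2}{M}\Bigr)A_j(D_j)e^{-y_jD_j/2}.
\]
Moreover, for $F\ge0$ and $y\in[0,1]$,
\begin{equation}\label{eq:XD}
\bigl\|F(D_j)e^{-yX_j}\bigr\|\le C\,\E\bigl[F(D)e^{-yD/2}\bigr].
\end{equation}
\end{lemma}

\emph{Proof:}
When $v_j$ is discovered, set $Y_e=1$ for each of its $D_j-1$ half-edges that join the queue. A queued half-edge is \emph{lost} in a step if it is the partner of the head, or if it is the head and the step is not a discovery. Let $p_e$ be the conditional probability of this in the current step. Set $Y_e$ to $0$ if $e$ is lost, and divide it by $1-p_e$ otherwise. Once $e$ has left the queue, $Y_e$ stays fixed. Thus each increment $Z_e$ of $Y_e$ has conditional mean $0$.

By Lemma~\ref{lem:switch} and \eqref{eq:small}, $p_e\le C/M$ while $e$ waits, and $p_e\le C\Lambda^2j/M$ when $e$ is the head. So for small $\eta$,
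\begin{equation}\label{eq:risk}
\sum_{\text{steps}}p_e\le C\Lambda^2j/M\le\gamma j/m .
\end{equation}
At most two half-edges are lost in a step. Hence the weights of $v_j$ are $j$-admissible along the segments joining their successive values.

Let $r_j$ be the number of nonzero weights of $v_j$ at the stop, so that $r_j=X_j$ on $\scE$. If $v_j$ suffers a loss in $L$ steps, then $r_j\ge D_j-1-2L$. Given the history up to the discovery of $v_j$, \eqref{eq:risk} implies $\E e^{4yL}\le\exp((e^{4y}-1)\gamma D_j)\le e^{yD_j}$. With the same conditioning, therefore,
\begin{equation}\label{eq:loss}
\E e^{-2yr_j}\le Ce^{-yD_j},\qquad \E e^{-yr_j}\le Ce^{-yD_j/2}.
\end{equation}
This proves \eqref{eq:XD}.

Now expand the change of each $\Phi_{h_j}$ in each step by Taylor's theorem. The linear terms $\sum_ec_eZ_e$, where $c_e$ is the partial derivative before the step, sum to a martingale. Only one waiting half-edge can be the partner, so the contribution of the waiting half-edges has conditional variance at most $C\sum_ec_e^2p_e$. The same holds for the head. By \eqref{eq:risk}, the martingale has variance at most
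\[
C\,\E\sum_j\frac{jD_j}{m}A_j(D_j)^2e^{-2y_jr_j},
\]
and \eqref{eq:loss} gives the first term of the bound.

Since $\Phi_{h_j}$ is multilinear, its remainder in one step is at most $A_j(D_j)e^{-y_jr}\sum_{e\ne e'}|Z_eZ_{e'}|$, where $r\ge r_j$ is the count before the step. The conditional mean of $|Z_eZ_{e'}|$ is $O(1/M^2)$ if both half-edges are waiting, and $O(1/M)$ if one is the head. There are at most $M$ steps, and the head belongs to $v_j$ in at most $D_j$ of them. So the remainders contribute at most $C\,\E\sum_j(D_j^2/M)A_j(D_j)e^{-y_jr_j}$, which is within the second term.

It remains to compare the final nonzero weights with $1/\bar q_j$ on $\scE$. Suppose that $v_j$ is discovered in step $i$, and that its half-edge $e$ makes a discovery in step $i'+1$. In an intermediate step $l+1$ we have $p_e=(1+O(\kappa))/(M-2l)$. The only exceptions are, in the simple model, at most $\Delta^2+\Delta$ steps whose head is at $v_j$ or a neighbor of it, where $p_e$ may be $0$. Thus, with $U$ and $N$ taken after $i'$ steps,
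\[
\frac1{Y_e}=\frac{t_{i'}}{t_i}\cdot\frac{U}{Mt_{i'}^2}+O(\kappa).
\]
By Lemma~\ref{lem:search}, this differs from $(1-\psi(\theta_N))/(1-\theta_j)$ by $\lesssim\delta$. Since $S_j\le N\le S_j+D_j$ and $1/Y_e\in I_j$, we get $|Y_e-1/\bar q_j|\lesssim\delta+\Lambda D_j/M$. So the final value of $\Phi_{h_j}$ differs from $\tilde h_j(X_j,\bar q_j)$ by
\[
\lesssim D_j(\delta+\Lambda D_j/M)A_j(D_j)e^{-y_jr_j}.
\]
Its initial value is $h_j(D_j)$, and \eqref{eq:loss} completes the proof.
\proofend

\subsection{Convergence of the iteration}

\begin{lemma}\label{lem:iter}
On $\scE$, outside an event of probability $\eps/50$, we have $m/(2d)\le\sum_j1/(X_j+1)\le2m/d$, and Step 2 ends with
\[
|\hat d/d-1|\lesssim\zeta,\qquad |u_j-\bar u_j|+|q_j-\bar q_j|\lesssim\zeta\,(j/m+1/d)\quad\text{for all }j .
\]
\end{lemma}

\emph{Proof:}
Let $d^\circ$ and $\psi^\circ$ be the right sides in \eqref{eq:iter}, evaluated at $\bar u_j$, $\bar q_j$, and $d$. We show that these are accurate, and then that the iteration contracts. Write $\Pi=\prod_e(1-\theta Y_e)$, which is $\Phi_h$ for $h(k)=(1-\theta)^{k-1}$. For $\theta\in[0,1]$ and $1/Y_e\in I_j$, we have $|1-\theta Y_e|\le e^{-\theta}$.

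\smallskip\noindent\emph{Accuracy of $d^\circ$.}
Lemma~\ref{lem:raj} with $F=1/n$ and $\lambda_j=1/m$ gives
\[
\Bigl\|\frac dm\sum_j\frac{\bar u_j}{D_j}+\frac{m-1}{2n}-1\Bigr\|\lesssim\sqrt{d/m}+\delta\lesssim\zeta .
\]
Lemma~\ref{lem:thin} applies to $h_j(k)=(d/m)\bar u_j(1-\theta)^{k-1}$ with $A_j=Cd\theta/m$ and $y_j=\theta$. Integrate over $\theta$, using $1/k=\int_0^1(1-\theta)^{k-1}d\theta$. The cost of replacing $1/D_j$ by $\tilde\iota(X_j,\bar q_j)$ above is then
\[
\lesssim\frac d{\sqrt m}\Bigl(\E\int_0^1\theta^2De^{-\theta D}d\theta\Bigr)^{1/2}
+d\,\E\int_0^1\Bigl(\delta D+\frac{\Lambda D^2}M\Bigr)\theta e^{-\theta D/2}d\theta
\lesssim\sqrt{\frac dm}+\delta+\frac\Lambda n\lesssim\zeta .
\]

\noindent\emph{Accuracy of $\psi^\circ$.}
Let $0<\theta\le1/\Lambda$, and let primes denote derivatives in $\theta$. Apply Lemma~\ref{lem:raj} with $F=w'_\theta/M$ and $\lambda_j=1/m$. Then $\Sigma=\psi'(\theta)$ and
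\[
h_j=\frac{\bar u_j}{m}\,b'_\theta+\frac{m-j}{mM}\,w'_\theta .
\]
Since $b'_\theta(k)\le\min(k,C/\theta)$, the error is $\lesssim\sqrt{\nu/(m\theta)}+\delta\nu$. Next,
\begin{equation}\label{eq:Phi}
\Phi_{b'_\theta}=-\Pi',\qquad \Phi_{w'_\theta}=\bigl((1-\theta)\Pi\bigr)''.
\end{equation}
Differentiating $\Pi$ in $Y_e$ replaces a factor by $-\theta$. So the first and second partial derivatives of these two polynomials are at most $C(1+\theta r)e^{-\theta r}$ and $C(1+r+\theta r^2)e^{-\theta r}$, respectively. Lemma~\ref{lem:thin} therefore applies with $A_j(k)=C(1/m+k/M)$ and $y_j=\theta/2$. Using $\E D_j\le3\nu$, $\sum_jD_j^2\le\nu M$, and $ke^{-\theta k/2}\le1/\theta$, we obtain
\[
\|(\psi^\circ-\psi)'(\theta)\|\lesssim\sqrt{\frac{\nu}{m\theta}}+\delta\nu+\rho(\theta),\qquad
\rho(\theta)=\frac\Lambda M\,\E\sum_j\Bigl(\frac{D_j^2}m+\frac{D_j^3}M\Bigr)e^{-\theta D_j/4}.
\]
Here $\int_0^1\rho\le C\Lambda\nu/M\le C\delta$. Hence
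\[
\Bigl\|\int_0^{1/\Lambda}\frac{|(\psi^\circ-\psi)'(y)|}{\Lambda y+1/d}\,dy\Bigr\|
\lesssim\zeta\int_0^\infty\frac{\sqrt{\Lambda/(yd)}}{\Lambda y+1/d}\,dy+\delta d=(\pi+1)\zeta .
\]
Both $\psi^\circ$ and $\psi$ vanish at $0$. By Markov's inequality there is a number $\zeta'\lesssim\zeta$ such that on $\scE$, outside an event of probability $\eps/50$,
\begin{equation}\label{eq:oracle}
|d^\circ/d-1|\le\zeta',\qquad |\psi^\circ(\theta)-\psi(\theta)|\le\zeta'(\Lambda\theta+1/d)\quad\text{for all }\theta\le1/\Lambda .
\end{equation}

\noindent\emph{Contraction.}
The rest is deterministic. For $q\in[0.99,1]$, the quantity
\[
(x+1)\,\tilde\iota(x,q)=q\bigl(1-(1-1/q)^{x+1}\bigr)
\]
lies in $[0.97,1.02]$, and its derivative in $q$ is $O(1)$. With \eqref{eq:oracle}, this proves the claim about $\sum_j1/(X_j+1)$. It also shows that a round starting with error $\xi=\max_j(|u_j-\bar u_j|+|q_j-\bar q_j|)$ has $\hat d/d\in[1/2,2]$ and $|\hat d/d-1|\le C(\xi+\zeta')$.

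Integrating \eqref{eq:Phi} from $0$ shows that $\tilde b_\theta(X_j,q)$ and its $q$-derivative are $O(\theta D_j)$, and that $\tilde w_\theta(X_j,q)$ and its $q$-derivative are $O(\theta D_j^2)$. We have $\sum_jD_j\le\Lambda m$ and $\sum_jD_j^2\le\Lambda M$. So for $\theta\le1/\Lambda$,
\[
|\hat\psi(\theta)|\le C\Lambda\theta,\qquad |\hat\psi(\theta)-\psi(\theta)|\le C(\xi+\zeta')\Lambda\theta+\zeta'/d .
\]
Let $i\le\Lambda m$. For small $\eta$, the first bound shows that the estimated root $\hat\theta_i$ exists and is at most $4i/M$. Subtracting the equations for $\hat\theta_i$ and $\theta_i$ then gives $|\hat\theta_i-\theta_i|\le C(\xi+\zeta')i/M$. Insert these bounds in \eqref{eq:uq}, and recall that $j\le S_j$ and $\Lambda S_j/M\le8\eta j/m$. Projection onto $I_j$ does not increase distances, so the new values satisfy
\begin{equation}\label{eq:contract}
|u_j-\bar u_j|+|q_j-\bar q_j|\le C\eta(\xi+\zeta')\,j/m+C\zeta'/d .
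\end{equation}
Choose $\eta$ so that $C\eta\le1/2$. After $\lceil\log_2n\rceil$ rounds, $\xi\le C\zeta'+1/n\lesssim\zeta$. One more use of \eqref{eq:contract} proves the lemma.
\proofend

\emph{Proof of Theorem~\ref{thm:main}:}
At most a fraction $d/m\lesssim\zeta$ of the vertices have degree above $m$, so assume that $f(k)=0$ for $k>m$. For $k\le m$, the weights of Step 3 satisfy $\lambda_j(k)\le C(k/m)e^{-jk/m}$ and $\mu_j(k)\le e^{-jk/m}$. Let $h_j$ be $g_j$ with $d,\bar u_j$ in place of $\hat d,u_j$. Lemma~\ref{lem:raj} with $F=f/n$ gives
\[
\Bigl\|\sum_jh_j(D_j)-a(f)\Bigr\|\lesssim\sqrt{d/m}+\delta\lesssim\zeta .
\]

Let $z=e^{-j/m}$, so that $|h_j(k)|\le C(d/m)z^k$. If $|h(k)|\le z^k$ for all $k$, and $Y$ is $j$-admissible, then
\begin{equation}\label{eq:env}
|\Phi_h(Y)|\le\prod_e\bigl(zY_e+|1-Y_e|\bigr)\le Ce^{-jr/(2m)},
\end{equation}
because a factor with $1/Y_e\in I_j$ is at most $z+3\gamma j/m\le1-j/(2m)$. A partial derivative of $\Phi_h$ is the polynomial of $k\mapsto h(k+1)-h(k)$ in the remaining variables. So Lemma~\ref{lem:thin} applies with $A_j=Cd/m$ and $y_j=j/(2m)$. For fixed $c>0$, summing geometric series gives
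\[
\sum_j\E\bigl[(1+jD/m)e^{-cjD/m}\bigr]\lesssim\frac md,\qquad
\sum_j\E\bigl[De^{-cjD/m}\bigr]\lesssim m,\qquad
\sum_j\E\bigl[D^2e^{-cjD/m}\bigr]\lesssim m\nu .
\]
Therefore
\[
\Bigl\|\sum_j\bigl(\tilde h_j(X_j,\bar q_j)-h_j(D_j)\bigr)\Bigr\|\lesssim\sqrt{d/m}+\delta d+\Lambda\nu/n\lesssim\zeta .
\]
When the conclusion of Lemma~\ref{lem:iter} holds, \eqref{eq:env} and the bound on the derivatives also give
\[
\sum_j\bigl|\tilde g_j(X_j,q_j)-\tilde h_j(X_j,\bar q_j)\bigr|\lesssim
\zeta\,\frac dm\sum_j\Bigl(1+\frac{jD_j}m+\frac{D_j}d\Bigr)e^{-jX_j/(2m)} .
\]
By \eqref{eq:XD} and the same geometric series, the right side has norm $\lesssim\zeta$. So by Markov's inequality the error is $\lesssim\zeta$ outside a further event of probability $\eps/50$.

For a fixed $m$, the exceptional events have total probability at most $0.13\eps$. Take a union bound over the at most seven powers of $2$ in $[m^*/8,8m^*]$. The threshold in Step 1 is $m^*/d$, so by the first claim of Lemma~\ref{lem:iter} and monotonicity of the sum, Step 1 selects one of them.
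\proofend

\section{A matching lower bound}\label{sec:lower}

When all degrees have order $d$, only about $n/d^2$ vertices show all their edges. This suggests that the error $d/\sqrt n$ is unavoidable for a statistic that is scrambled by one missing edge.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for $\log n\ll d\le\sqrt n$ and large $n$. Consider any estimator of the fraction of even-degree vertices from the labelled, ordered tree $T$. There is a degree sequence with entries in $[d/2,2d]$ for which, in the simple model, with probability at least $1/3$ the tree is spanning and the error is at least $cd/\sqrt n$.
\end{theorem}

\emph{Proof:}
Let $P$ be the law of $G_{n,p}$ with $p=d/n$. Let $\sigma_v=(-1)^{\deg(v)}$ and $\beta=8cd/\sqrt n\le1/16$. Let $Q$ have density proportional to $\prod_v(1+\beta\sigma_v)$ with respect to $P$. Under both laws, $G$ is uniform given its degrees.

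Let $W$ be a set of at least $n/2$ vertices, and let $\sigma^W_v$ be the signs in the induced graph $G[W]$. Suppose that $|x_v|,|y_v|\le1$, and that $|y_v|\le1/16$ with at most two exceptions. Then
\begin{equation}\label{eq:parity}
\E_P\prod_{v\in W}(x_v+y_v\sigma_v^W)=\prod_{v\in W}x_v+O(n^{-10}).
\end{equation}
Indeed, $\E_P\prod_{v\in A}\sigma^W_v=(1-2p)^{|A||W\setminus A|}$. In the expansion of the product, the nonempty sets with $|A|\le|W|/2$ contribute at most $(1+e^{-d/2})^n-1$. The larger sets contribute at most $2^{|W|}16^{2-|W|/2}$.

By \eqref{eq:parity}, $\E_Q\sigma_u=\beta+O(n^{-10})$ and $\E_Q\sigma_u\sigma_v=\beta^2+O(n^{-10})$ for $u\ne v$. The same holds under $P$ with $0$ in place of $\beta$. By Chebyshev's inequality, with high probability the even fraction is $1/2+o(\beta)$ under $P$ and $(1+\beta)/2+o(\beta)$ under $Q$.

For $0\le j<\lfloor n/2\rfloor$, reveal in turn the \emph{row} of $v_j$, meaning all its pairs not yet revealed. If the search dies, continue from the lowest-labelled undiscovered vertex. Apply \eqref{eq:parity} to the vertices whose rows remain hidden. It shows that, given the earlier rows, the row of $v_j$ has density $1+\beta\sigma_{v_j}+O(n^{-10})\le2$ under $Q$ relative to $P$. The first row may be that of any vertex, so by the Chernoff bound all degrees lie in $[d/2,2d]$ with high probability under both laws.

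The row of $v_j$ contains $L_j$ pairs with vertices that are already discovered, and $T$ does not record these. Averaging over them, the list of children of $v_j$ has conditional density
\[
1\pm\beta(-1)^{X_j}(1-2p)^{L_j}+O(n^{-10}),
\]
where the sign is fixed by the earlier rows. Under $P$, the law of this list depends only on the earlier lists. The chain rule, convexity, and the $\chi^2$ bound now show that the Kullback--Leibler divergence between the two laws of the sequence of lists is at most
\[
2\beta^2\sum_j\E_Qe^{-4pL_j}+o(1).
\]
While $n/4$ vertices remain undiscovered, $X_j\ge d/8$ with conditional probability $1-O(n^{-10})$. So with probability $1-O(n^{-9})$ we have $L_j\ge\min(jd/16,n/4)$ for all $j$. The divergence is thus $O(\beta^2n/d^2)+o(1)=O(c^2)+o(1)$.

Under $P$, these lists form a spanning tree with high probability. For small $c$, Pinsker's inequality therefore gives a coupling of $P$ and $Q$ in which, with probability at least $0.9$, the trees are equal and spanning, all degrees lie in $[d/2,2d]$, and the even fractions differ by at least $\beta/4$. On this event the estimator errs by at least $\beta/8$ on one of the two graphs. Averaging over degree sequences finishes the proof.
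\proofend

\section{Particular graphs and other routes}\label{sec:special}

In this section, ``error $O(x)$'' means error at most $Kx$ with probability at least $1-\eps$, in the sense of Theorem~\ref{thm:main}. Both $K$ and the choice of $\Lambda$ may depend on $\eps$.

\subsection{Random graph, $G_{n,p}$}

Let $d=np\gg\log n$. With high probability $G_{n,p}$ is connected and all its degrees are $(1+o(1))d$, and given its degrees it follows the simple model. So $\hat a$ has error $O(d/\sqrt n)$, which is $o(1/d)$ for $d\ll n^{1/4}$. For the cdf, the exact order is as follows.

\begin{theorem}\label{thm:gnp}
Let $d=np\le n/4$, and let $n$ be large.
\begin{enumerate}
\item[(a)] If $d\gg\log n$, one tree gives an estimate of $d_{\le k}$ with error $O(\sqrt{d/n})$, for each $k$. The estimator can be chosen so that it also satisfies Theorem~\ref{thm:main}.
\item[(b)] There are constants $c,C>0$ such that, for $n_m$ monitors and $d\ge Cn_m$, there is $p'=(1+o(1))p$ with the following property. Every estimator of $d_{\le\lfloor d\rfloor}$ from the $n_m$ breadth-first-search trees errs by at least $c\sqrt{d/(n_mn)}$ with probability at least $1/3$, on $G_{n,p}$ or on $G_{n,p'}$.
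\end{enumerate}
\end{theorem}

\emph{Proof:}
Let $F_k(p)=\Pr[\Bi(n-1,p)\le k]=\E d_{\le k}$ and $\pi_k=\Pr[\Bi(n-2,p)=k]=O(d^{-1/2})$. The indicators of degree at most $k$ at two vertices have covariance $p(1-p)\pi_k^2=O(1/n)$, so $d_{\le k}$ has variance $O(1/n)$. Also $-F_k'(p)=(n-1)\pi_k$. This is $O(n/\sqrt d)$, and it is $\Theta(n/\sqrt d)$ when $|k-np|=O(\sqrt d)$.

Breadth-first search can be run by testing the pairs between the current vertex and the undiscovered vertices. If no pair is tested twice, the answers are independent, and the gaps between positive answers are independent geometric variables.

(a) When $G$ is connected, the search makes $L=\sum_{j\ge0}(n-1-S_j)$ tests, the last of which is its $(n-1)$st positive one. So $\hat p=(n-1)/L$ has relative error $O(n^{-1/2})$, and $F_k(\hat p)$ has error $O(\sqrt{d/n})$. Output $F_k(\hat p)$ if it is within $K'\Lambda/\sqrt n$ of the estimate \eqref{eq:final}, and output \eqref{eq:final} otherwise. This changes only the constant in Theorem~\ref{thm:main}. On $G_{n,p}$ both estimates have error $O(\Lambda/\sqrt n)$, so for large $K'$ the first is chosen with probability at least $1-2\eps$. Rescaling $\eps$ gives (a).

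(b) The searches receive fewer than $n_mn$ positive answers in all. So the trees are a function of $n_mn$ geometric variables and of randomness that does not depend on $p$. Take $p'=p(1+c_1/\sqrt{n_mn})$. The divergence for each variable is at most $2(p'/p-1)^2$, so for small $c_1$ the two laws of the data are within $1/20$ in total variation. For $k=\lfloor d\rfloor$, the means $F_k(p)$ and $F_k(p')$ differ by $\Theta(c_1\sqrt{d/(n_mn)})$. When $C$ is large, this is a large multiple of the standard deviation of $d_{\le k}$. Chebyshev's inequality and a coupling of the data give (b).
\proofend

\emph{Discussion:} Part (b) with two monitors shows that the theorem of \cite{FV} needs an upper limit on $d$. We make no claim about the accuracy of their estimator when $d=O(n^{1/3})$.

\subsection{Power-law graphs}

The degree sequences of \cite{ACKM} have at most $Bnk^{-\alpha}$ vertices of each degree $k$, for constants $B$ and $\alpha>2$.

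\begin{corollary}
For such sequences with $\alpha>3$, the error of $\hat a(f)$ is $O(n^{-1/2})$ in both models. The same holds for all sequences with bounded $\nu$. For $2<\alpha\le3$, the error is $O(n^{-(\alpha-2)/\alpha})$ in both models. In the configuration model with $2<\alpha<3$, it is $O(n^{-3(\alpha-2)/(2\alpha)})$.
\end{corollary}

\emph{Proof:}
The hypothesis forces $\Delta\le(Bn)^{1/\alpha}$. So $\nu$ is $O(1)$ for $\alpha>3$, $O(\log n)$ for $\alpha=3$, and $O(n^{(3-\alpha)/\alpha})$ for $\alpha<3$. Theorem~\ref{thm:main} gives every claim except the rate $n^{-1/2}$ in the simple model. For that we use a theorem of Janson \cite{Janson}: if $M\to\infty$ and $\sum_vd_v^2=O(M)$, the configuration model is simple with probability bounded away from $0$. Apply Theorem~\ref{thm:main} to the configuration model with a smaller $\eps$, and condition on simplicity.
\proofend

\subsection{Arbitrary shortest paths}

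Now let $T'$ be any shortest-path tree from $s$, chosen with full knowledge of $G$ and observed without an order. This includes the perturbed edge lengths in the experiments of \cite{LBCX,FV}. Let $d'_v$ be the degree of $v$ in $T'$, and let $\ell=\lceil n^{2/3}/\Lambda^3\rceil$. Take the smallest ball around $s$ with more than $\ell$ vertices, and let $W$ be this ball without $s$. The usual inverse-degree weighting (see \cite{KMT}) works on $W$.

\begin{theorem}\label{thm:ties}
In either model, if $\Lambda\ge100\nu/\eps$, then
\[
\frac{\sum_{v\in W}f(d'_v)/d'_v}{\sum_{v\in W}1/d'_v}
\]
estimates $a(f)$ with error $O(\Lambda^2n^{-1/3}+\kappa)$.
\end{theorem}

\emph{Proof:}
We may assume that the bound is small. Run the stopped search of Section~\ref{sec:proof} with $m=\Lambda\ell\le m^*$. The facts \eqref{eq:small} and \eqref{eq:next} and the overflow bound used only the upper bound on $m$. Balls do not depend on tie-breaking, so without overflow $W=\{v_1,\dots,v_J\}$ with $\ell\le J\le m$.

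Suppose that an edge at $v\in W$ is missing from $T'$. Either it is revealed in a step that is not a discovery, or it is an edge of $T$ whose lower end has a different parent edge in $T'$. In the second case, that parent edge is revealed in such a step. So $d'_v=d_v$ unless $v$ is an endpoint in a non-discovery step of the stopped search, or is the parent in $T$ of such an endpoint. By \eqref{eq:small}, the expected number of these steps is $O(\Lambda^3m^2/M)$. Hence replacing $d'_v$ by $d_v$ changes $(d/J)\sum_{v\in W}f(d'_v)/d'_v$ by $O(\Lambda^5\ell/n)$.

By \eqref{eq:next}, the variable $d\,f(D_j)/D_j$ has conditional mean $a(f)+O(\kappa+\Lambda m/n)$ and conditional variance at most $3d$. By the martingale maximal inequality on dyadic ranges of $J\ge\ell$, the average of the first $J$ centered terms is $O(\sqrt{d/\ell})$, uniformly in $J$. All these errors are $O(\Lambda^2n^{-1/3}+\kappa)$. The same argument with $f=1$ handles the denominator.
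\proofend

\section{Conclusion}\label{sec:end}

In a random graph with given degrees, one breadth-first-search tree carries enough information to correct its own bias. When the degrees have bounded second moment, the error has the same order as that of $n$ independent samples from the degree distribution.

Several questions remain. The lower bound $d/\sqrt n$ is proved for parity. For the cdf, over all sequences with degrees of order $d$, our bounds leave a gap between $\sqrt{d/n}$ and $d/\sqrt n$. We do not know the best rate for power laws with exponent at most $3$, or under adversarial tie-breaking. Finally, the analysis assumes that every vertex is a target and that the graph is uniform given its degrees. The estimator has not been tested on internet data, where neither assumption holds.

\end{document}
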